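\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\numberwithin{equation}{section}
\makeatletter
\def\@biblabel#1{}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\DLS}{\Delta \mathrm{VaR}_\alpha^{L,S}}
\newcommand{\DSL}{\Delta \mathrm{VaR}_\alpha^{S,L}}

\begin{document}

\title{A Short Proof of Kato's Sensitivity Theorem\\ for Operational Value at Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Kato's theorem on the increment
$\VaR_\alpha(L+S)-\VaR_\alpha(L)$ as $\alpha\to1$, where $L$ and $S$ are independent non-negative losses
whose tails are regularly varying with indices $-\beta$ and $-\gamma$.
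When $\beta<\gamma$ and $L$ has an eventually non-increasing density, we show that the increment is asymptotically
a truncated mean of $S$ plus the tail of $S$ divided by the density of $L$.
Kato's regimes for unequal indices follow by comparing these two terms.
The same decomposition of events settles the case $\beta=\gamma$ when the ratio of the tails converges.
On the boundary $|\gamma-\beta|=1$ the theorem is false as originally stated, because the mean of the
thinner-tailed loss is missing from the limit. There we prove the corrected statement under the original hypotheses.
\end{abstract}

\section{Introduction}\label{sec_intro}

Capital for operational risk is often set by the value at risk (VaR) at a confidence level $\alpha$ close to one.
When a new loss $S$ joins an existing loss $L$, the capital grows by
\begin{equation}\label{diff}
\DLS := \VaR_\alpha(L+S)-\VaR_\alpha(L).
\end{equation}
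Kato (2017a, Theorem 1) described this increment as $\alpha\to1$ for independent, non-negative, regularly varying losses
with tail indices $\beta$ and $\gamma$, under the conditions on densities and tail ratios recalled in Section \ref{sec_main}.
In particular, it tends to $\E[S]$ if $\gamma>\beta+1$ and $L$ has an eventually non-increasing density.
The purpose of this paper is to simplify the proof.

Kato's proof is the only one we know. It is written for a weakly dependent pair and proceeds in three stages.
First, $\VaR_\alpha(L+S)$ is found to first order by asymptotic inversion of regularly varying functions.
Next, $F_{L+S}-F_L$ is split into three terms and estimated twice: by Taylor's theorem when $\gamma>\beta+1$,
and by a double limit with a moving cut when $\gamma\le\beta+1$.
Finally, these estimates are converted into statements on quantiles with the help of the first stage.

We replace this with one decomposition of the event $\{L+S>y\}$, followed by a check of a sign.
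The cut is placed at $h=x/\log x$, where $x=\VaR_\alpha(L)$. This level is low enough that a shift by $h$ changes
neither the tails nor the density near $x$ to first order. It is also high enough that $L$ and $S$ rarely both exceed it.
Two effects remain.
\begin{itemize}
\item[(a)] Values of $S$ below $h$ translate the tail of $L$. They move the quantile by the truncated mean $\E[S;S\le h]$.
\item[(b)] Values of $S$ above $h$ add mass $P(S>x)$ to the tail. They move the quantile by $P(S>x)/f_L(x)$, where $f_L$ is the density of $L$.
\end{itemize}
For $\beta<\gamma$ and eventually non-increasing $f_L$, the increment is asymptotically the sum of (a) and (b).
The proof of this fact has no case distinction, Taylor remainder, or preliminary estimate of $\VaR_\alpha(L+S)$.
It also carries over to Kato's dependent setting, so the saving does not come from specializing to independence.

One point of the original theorem cannot be proved, because it is false. When $\gamma=\beta+1$, the statement in Kato (2017a),
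repeated in Kato (2017b, (3.5)), keeps (b) and omits (a), although (a) is not negligible there. The case $\beta=\gamma+1$ has the same defect.
We give a counterexample and prove the correct limits. All other cases are proved with no additional hypothesis.

Our tools are classical. Splitting a convolution according to which summand is small is the argument of Feller (1971, Section VIII.8).
We take the use of a growing cut to which the tails are insensitive from Foss et al.\ (2009, Section 2),
whose decomposition is the closest precedent for ours.
Second-order behavior of convolution tails is studied by Omey (1994) and by Barbe \& McCormick (2005, 2009).
The last of these works (Section 1.1) already exhibits, for weighted sums of identically distributed variables,
two competing corrections that both survive when two exponents differ by one.
For quantiles of sums of identically distributed losses, mean corrections and other refinements appear in
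B\"ocker \& Sprittulla (2006), Degen et al.\ (2010), and Hern\'andez et al.\ (2014).
Chen et al.\ (2026) treat heterogeneous tails, but to first order, which does not determine (\ref{diff}) when $\beta<\gamma$.
What we add is the observation that a single cut is accurate enough for every regime of (\ref{diff}),
together with the resulting formula and the correction on the boundary.

Section \ref{sec_model} fixes notation, and Section \ref{sec_basic} states the decomposition.
The main theorem is in Section \ref{sec_main}, followed by examples in Section \ref{sec_ex} and conclusions in Section \ref{sec_conclusion}.
The appendix states the dependent version (Section \ref{sec_dep}) and contains the proofs (Section \ref{sec_proofs}).

\section{Notation and Settings}\label{sec_model}

For a random variable $X$ we write $F_X(u)=P(X\le u)$, $\bar F_X=1-F_X$, and
$\VaR_\alpha(X)=\inf\{u : F_X(u)\ge\alpha\}$ for $0<\alpha<1$. By right continuity,
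\begin{equation}\label{sign}
\VaR_\alpha(X)\le y \iff \bar F_X(y)\le 1-\alpha .
\end{equation}
The symbol $\E[X;A]$ stands for $\E[X1_A]$, and $f\sim g$ means that $f/g\to1$.
A positive function $g$ belongs to $\mathcal R_\rho$ if $g(tu)/g(u)\to t^\rho$ as $u\to\infty$ for every $t>0$.

Throughout, $L,S\ge0$ satisfy $\bar F_L\in\mathcal R_{-\beta}$ and $\bar F_S\in\mathcal R_{-\gamma}$ with $\beta,\gamma>0$.
They are independent, except in Theorem \ref{th_dep} and its proof. We abbreviate
\begin{equation}
x=\VaR_\alpha(L),\qquad h=\frac{x}{\log x}.
\end{equation}
Unless stated otherwise, limits are taken as $\alpha\to1$. Then $x\to\infty$, $h=o(x)$, and $h=x^{1+o(1)}$.

\section{A Basic Result on the Tail of $L+S$}\label{sec_basic}

The following decomposition needs no density and no relation between $\beta$ and $\gamma$.

\begin{proposition}\label{prop_tail}
Suppose that $y\ge x$ and that $y/x$ has a finite limit. Then
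\begin{equation}\label{tail}
\bar F_{L+S}(y)=\bar F_L(y)+P(y-S<L\le y,\ S\le h)+(1+o(1))\bar F_S(y).
\end{equation}
\end{proposition}

The last two terms correspond to effects (a) and (b).
The error is small relative to $\bar F_S$, even when $S$ has the thinner tail.
This is what allows us to subtract the leading term $\bar F_L(y)$.

\section{Main Results}\label{sec_main}

We use the conditions of Kato (2017a), keeping their labels.
\begin{description}
\item[{[A2]}] On some half-line $[x_0,\infty)$, $F_L$ is absolutely continuous with a positive, non-increasing density $f_L$.
\item[{[A3]}] The limit $k=\lim_{u\to\infty}u^{\gamma-\beta}\bar F_S(u)/\bar F_L(u)$ exists in $[0,\infty)$.
\item[{[A4]}] $F_S$ has the property required of $F_L$ in [A2].
\end{description}
We also put $\DSL=\VaR_\alpha(L+S)-\VaR_\alpha(S)$.

\begin{theorem}\label{th_main}
If $\beta<\gamma$ and {\rm [A2]} holds, then
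\begin{equation}\label{formula}
\DLS\sim \E[S;S\le h]+\frac{\bar F_S(x)}{f_L(x)} .
\end{equation}
Moreover, we have the following limits as $\alpha\to1$.
\begin{itemize}
\item[{\rm (i)}] For $\beta+1<\gamma$, under {\rm [A2]}: $\DLS\to\E[S]$.
\item[{\rm (ii)}] For $\beta<\gamma<\beta+1$, under {\rm [A2]} and {\rm [A3]}:
\[
\DLS/\VaR_\alpha(L)^{\beta+1-\gamma}\to k/\beta .
\]
\item[{\rm (ii$'$)}] For $\gamma=\beta+1$, under {\rm [A2]} and {\rm [A3]}: $\DLS\to\E[S]+k/\beta$.
\item[{\rm (iii)}] For $\beta=\gamma$, under {\rm [A3]}: $\DLS/\VaR_\alpha(L)\to(1+k)^{1/\beta}-1$.
\item[{\rm (iv)}] For $\gamma<\beta<\gamma+1$, under {\rm [A4]} and {\rm [A3]} with $k>0$:
\[
\DSL/\VaR_\alpha(S)^{\gamma+1-\beta}\to 1/(k\gamma) .
\]
\item[{\rm (iv$'$)}] For $\beta=\gamma+1$, under {\rm [A4]} and {\rm [A3]} with $k>0$:
\[
\DSL\to\E[L]+1/(k\gamma).
\]
\item[{\rm (v)}] For $\gamma+1<\beta$, under {\rm [A4]}: $\DSL\to\E[L]$.
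\end{itemize}
\end{theorem}

Formula (\ref{formula}) does not require [A3], and it explains the threshold $\beta+1$.
Its second term is of size $x^{\beta+1-\gamma+o(1)}$. This term vanishes in the limit above the threshold and dominates below it.
On the threshold, under [A3], both terms converge.

\begin{remark}\label{rem_compare}
Assertions (i)--(v) are those of Kato (2017a, Theorem 1), written as limits so that (ii) and (iii) also make sense for $k=0$.
The restriction $k>0$ in (iv) is implicit in the original, which divides by $k$. Condition [A3], assumed there for (v), is not needed.
As Kato notes, (iii) was known earlier; see Barbe et al.\ (2006).
\end{remark}

\begin{remark}\label{rem_error}
The original includes the boundary cases in (ii) and (iv), and so asserts the limits $k/\beta$ and $1/(k\gamma)$
in place of (ii$'$) and (iv$'$). The slip is in the proof of Proposition 3 of that paper,
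where the term $I^1_\varepsilon(x)$ is discarded after division by $x^{\beta+1-\gamma}f_L(x)$.
That step needs $x^{\beta+1-\gamma}\to\infty$, which fails when $\gamma=\beta+1$.
\end{remark}

\section{Examples}\label{sec_ex}

\subsection{The case of $\gamma=\beta+1$}

Let $\bar F_L(u)=1/u$ for $u\ge1$ and $\bar F_S(u)=(u-1)^{-2}$ for $u\ge2$.
Then $\beta=1$, $\gamma=2$, and [A2]--[A4] hold with $k=1$.
The original statement predicts $\DLS\to1$. But $S\ge2$ almost surely, so $\DLS\ge2$ for every $\alpha$.
Exchanging $L$ and $S$ gives a counterexample for $\beta=\gamma+1$.

Since $\E[S]=3$, assertion (ii$'$) gives the limit $4$. This can be checked directly. For $y\ge3$, integration by partial fractions yields
\[
\bar F_{L+S}(y)=\frac1{y-2}+\frac{2(y-3)}{(y-1)^2(y-2)}+\frac{4\log(y-2)}{(y-1)^3}.
\]
The right-hand side is $y^{-1}+(4+o(1))y^{-2}$, and equating it to $1-\alpha=1/x$ gives $y-x\to4$.

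\subsection{The case of $\beta<\gamma<\beta+1$}

The first row of Table 2 in Kato (2017a) concerns compound Poisson losses with $\beta=0.5$, $\gamma=1.25$, and $\alpha=0.999$.
It reports an increment of $3.64\times10^6$, whereas assertion (ii) suggests $3.14\times10^6$.
In that model $\E[S]=0.50\times10^6$, which matches the gap to the reported precision.
Thus the first term of (\ref{formula}) can matter in practice even when it is asymptotically negligible.
This is only an illustration, since (\ref{formula}) carries no error bound at a fixed $\alpha$.

\section{Concluding Remarks}\label{sec_conclusion}

All regimes of Theorem \ref{th_main} come from the single relation (\ref{tail}).
Under [A2] with $\beta<\gamma$, the body and the tail of the added loss contribute additively to the increase in VaR,
and the index gap $\gamma-\beta$ decides which contribution prevails.
We have not studied rates of convergence, or dependence beyond the conditions in Section \ref{sec_dep}.

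\appendix
\section{Appendix}

\subsection{Dependent losses}\label{sec_dep}

This section is not needed for Theorem \ref{th_main}. It shows that our argument also covers Theorem 2 of Kato (2017a),
in which independence is replaced by the next two conditions.
\begin{description}
\item[{[A5]}] For some $x_0>0$ and $F_S$-almost every $s$, the law of $L$ given $S=s$ has on $[x_0,\infty)$
a density $f(\cdot\mid s)$ that is positive, continuous, and non-increasing.
\end{description}
After increasing $x_0$, this gives [A2] with $f_L(u)=\E[f(u\mid S)]$. For $u\ge x_0$ we use the version
$\E[\varphi(S)\mid L=u]=\E[\varphi(S)f(u\mid S)]/f_L(u)$ of the conditional expectation.
\begin{description}
\item[{[A6]}] For each $\delta\in(0,1)$,
\begin{equation}\label{unif}
\operatorname*{ess\,sup}_{s}\ \sup_{\delta\le t\le1}\left|\frac{f(tu\mid s)}{f(u\mid s)}-t^{-\beta-1}\right|\longrightarrow0,\qquad u\to\infty,
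\end{equation}
with the essential supremum taken under $F_S$. In addition, there are $\eta>\gamma-\beta$ and $C<\infty$
with $\E[S^\eta\mid L=u]\le C$ for all $u\ge x_0$.
\end{description}

\begin{theorem}\label{th_dep}
Assume {\rm [A5]} and {\rm [A6]} in place of independence, and put $m(u)=\E[S\mid L=u]$.
\begin{itemize}
\item[{\rm (i)}] For $\beta+1<\gamma$, we have $\DLS\sim m(x)$.
\item[{\rm (ii)}] Under {\rm [A3]}, assertions {\rm (ii)} and {\rm (iii)} of Theorem \ref{th_main} remain valid,
and $\DLS-m(x)\to k/\beta$ when $\gamma=\beta+1$.
\end{itemize}
\end{theorem}

The boundary case again corrects the original statement.

\subsection{Proofs}\label{sec_proofs}

We need three textbook facts (Bingham et al., 1987, Chapter 1). Their proofs are short for monotone functions, so we include them.
Let $g\in\mathcal R_\rho$ be eventually non-increasing, and let $u\to\infty$.
\begin{itemize}
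\item[(R1)] {\it If $v/u\to t\in(0,\infty)$, then $g(v)/g(u)\to t^\rho$.}
Indeed, $g(v)$ eventually lies between $g((t+\varepsilon)u)$ and $g((t-\varepsilon)u)$.
\item[(R2)] {\it $g(u)=u^{\rho+o(1)}$.}
Sum the relation $\log g(2^{n+1})-\log g(2^n)\to\rho\log2$, and use monotonicity between powers of $2$.
In particular, $\E[S^p]<\infty$ for $0<p<\gamma$.
\item[(R3)] {\it Under {\rm [A2]}, $uf_L(u)\sim\beta\bar F_L(u)$, and hence $f_L\in\mathcal R_{-\beta-1}$.}
To see this, divide
\[
\bar F_L(u)-\bar F_L((1+\varepsilon)u)\le\varepsilon uf_L(u)\le\bar F_L((1-\varepsilon)u)-\bar F_L(u)
\]
by $\varepsilon\bar F_L(u)$, and let $u\to\infty$ and then $\varepsilon\to0$.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop_tail}]
The event $\{L+S>y\}$ is the disjoint union of $\{L>y\}$,
\[
A=\{y-S<L\le y,\ S\le h\},\quad\text{and}\quad B=\{y-S<L\le y,\ S>h\}.
\]
Outside $N=\{L>h,\ S>h\}$, the inequality $S>h$ forces $0\le L\le h$. Since $h\le y$ eventually, it follows that
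\[
\{S>y\}\setminus N\ \subset\ B\ \subset\ \{S>y-h\}\cup N .
\]
Now $\bar F_S(y-h)\sim\bar F_S(y)$ by (R1), while (R2) gives
\begin{equation}\label{joint}
P(N)=\bar F_L(h)\bar F_S(h)=x^{-\beta-\gamma+o(1)}=o(\bar F_S(y)).
\end{equation}
Hence $P(B)\sim\bar F_S(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
{\it Formula (\ref{formula}).}
Let $a>0$ denote its right-hand side. By (R2) and (R3), $a\le h+x^{\beta+1-\gamma+o(1)}=o(x)$.
Fix $c>0$ and put $y=x+ca$. By monotonicity and (R1), $f_L(u)/f_L(x)\to1$ uniformly for $u\in[x-h,y]$.
Also $\bar F_L(x)=1-\alpha$ once $x>x_0$. Therefore
\begin{align}
\bar F_L(y)-(1-\alpha)&=-\int_x^yf_L(u)\,du\sim-ca\,f_L(x),\\
P(A)&=\E\Big[\int_{y-S}^yf_L(u)\,du\,;\,S\le h\Big]\sim f_L(x)\,\E[S;S\le h].\label{small}
\end{align}
Insert these relations and $\bar F_S(y)\sim\bar F_S(x)$ into (\ref{tail}) to obtain
\[
\bar F_{L+S}(x+ca)-(1-\alpha)=(1-c+o(1))\,a\,f_L(x).
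\]
By (\ref{sign}), eventually $\DLS\le ca$ if $c>1$, and $\DLS>ca$ if $c<1$. Thus $\DLS\sim a$.

\smallskip\noindent
{\it Assertions (i), (ii), and (ii$'$).}
By (R3), the second term of $a$ is equivalent to $x\bar F_S(x)/(\beta\bar F_L(x))$.
This tends to $0$ if $\gamma>\beta+1$, by (R2), and it equals $(k/\beta+o(1))x^{\beta+1-\gamma}$ under [A3].
If $\gamma\ge\beta+1$, the first term of $a$ tends to $\E[S]<\infty$. If $\gamma<\beta+1$, it satisfies
\begin{equation}\label{trunc}
\E[S;S\le h]\le h^{\beta+1-\gamma}\,\E[S^{\gamma-\beta}]=o(x^{\beta+1-\gamma}).
\end{equation}
Adding the two terms gives the three assertions.

\smallskip\noindent
{\it Assertion (iii).}
Fix $t\ge1$ and put $y=tx$. By (R1), $P(A)\le\bar F_L(y-h)-\bar F_L(y)=o(\bar F_L(x))$.
Also $1-\alpha\sim\bar F_L(x)$, because $\bar F_L(x)\le1-\alpha<\bar F_L(x-1)$. So (\ref{tail}) and [A3] give
\[
\frac{\bar F_{L+S}(tx)}{1-\alpha}\longrightarrow(1+k)\,t^{-\beta}.
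\]
The limit is below $1$ for $t>(1+k)^{1/\beta}$ and above $1$ for $1\le t<(1+k)^{1/\beta}$.
Since $\VaR_\alpha(L+S)\ge x$, (\ref{sign}) shows that $\VaR_\alpha(L+S)/x\to(1+k)^{1/\beta}$.

\smallskip\noindent
{\it Assertions (iv), (iv$'$), and (v).}
These are (ii), (ii$'$), and (i) with $L$ and $S$ exchanged, which replaces $k$ by $1/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_dep}]
Independence was used only in (\ref{joint}) and (\ref{small}).
As $\eta>\gamma-\beta\ge0$, Markov's inequality given $L$ replaces (\ref{joint}) by
\[
P(N)\le Ch^{-\eta}\bar F_L(h)=x^{-\beta-\eta+o(1)}=o(\bar F_S(y)).
\]
So Proposition \ref{prop_tail} and assertion (iii) still hold.

Let $\beta<\gamma$. If $y\ge x$ and $y\sim x$, then (\ref{unif}) with $u=y$ and $t=(x-h)/y$ gives
$f(x-h\mid s)/f(y\mid s)\to1$, uniformly in almost every $s$. By monotonicity, (\ref{small}) becomes
\[
P(A)=\E\Big[\int_{y-S}^yf(u\mid S)\,du\,;\,S\le h\Big]\sim f_L(x)\,\E[S1_{\{S\le h\}}\mid L=x].
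\]
Hence (\ref{formula}) holds, with the same proof, when its expectation is conditioned on $L=x$.

If $\gamma<\beta+1$, then (\ref{trunc}) persists because $\E[S^{\gamma-\beta}\mid L=x]\le1+C$.
If $\gamma\ge\beta+1$, then $\eta>1$, so $m\le1+C$ and the conditional truncated mean differs from $m(x)$ by at most $Ch^{1-\eta}$.
This proves (ii).

For (i), the function $m(u)f_L(u)=\E[Sf(u\mid S)]$ is positive and non-increasing, and it lies in $\mathcal R_{-\beta-1}$ by (\ref{unif}).
Applying (R2) to this function and to $f_L$ gives $m(x)=x^{o(1)}$.
Therefore $h^{1-\eta}$ and $\bar F_S(x)/f_L(x)=x^{\beta+1-\gamma+o(1)}$ are both $o(m(x))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BFG} Barbe, Ph., Foug\`eres, A.-L. \& Genest, C. (2006)
On the tail behavior of sums of dependent risks, {\it ASTIN Bulletin} {\bf 36}, 361--373.

\bibitem{BM1} Barbe, Ph. \& McCormick, W. P. (2005)
Asymptotic expansions of convolutions of regularly varying distributions,
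{\it Journal of the Australian Mathematical Society} {\bf 78}, 339--371.

\bibitem{BM2} Barbe, Ph. \& McCormick, W. P. (2009)
Asymptotic expansions for infinite weighted convolutions of heavy tail distributions and applications,
{\it Memoirs of the American Mathematical Society} {\bf 197}; arXiv:math/0412537.

\bibitem{BGT} Bingham, N. H., Goldie, C. M. \& Teugels, J. L. (1987)
{\it Regular Variation}, Cambridge University Press.

\bibitem{BS} B\"ocker, K. \& Sprittulla, J. (2006)
Operational VAR: meaningful means, {\it Risk} {\bf 19}, 96--98.

\bibitem{CCLTY} Chen, Y., Cheung, K. C., Ling, H. K., Tang, Q. \& Yam, S. C. P. (2026)
Asymptotic diversification of Value-at-Risk with heterogeneous tails, arXiv:2611.41694.

\bibitem{DLS} Degen, M., Lambrigger, D. D. \& Segers, J. (2010)
Risk concentration and diversification: second-order properties,
{\it Insurance: Mathematics and Economics} {\bf 46}, 541--546.

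\bibitem{Feller} Feller, W. (1971)
{\it An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley.

\bibitem{FKZ} Foss, S., Korshunov, D. \& Zachary, S. (2009)
Convolutions of long-tailed and subexponential distributions,
{\it Journal of Applied Probability} {\bf 46}, 756--767; arXiv:0810.1994.

\bibitem{HTSC} Hern\'andez, L., Tejero, J., Su\'arez, A. \& Carrillo-Men\'endez, S. (2014)
Percentiles of sums of heavy-tailed random variables: beyond the single-loss approximation,
{\it Statistics and Computing} {\bf 24}, 377--397; arXiv:1203.2564.

\bibitem{Kato1} Kato, T. (2017a)
Theoretical sensitivity analysis for quantitative operational risk management,
{\it International Journal of Theoretical and Applied Finance} {\bf 20}; arXiv:1104.0359.
(Numbering refers to the arXiv version of May 24, 2017.)

\bibitem{Kato2} Kato, T. (2017b)
Asymptotic analysis for spectral risk measures parameterized by confidence level, arXiv:1711.07335.

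\bibitem{Omey} Omey, E. (1994)
On the difference between the product and the convolution product of distribution functions,
{\it Publications de l'Institut Math\'ematique (Beograd)} {\bf 55(69)}, 111--145.

\end{thebibliography}

\end{document}
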